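# Strong Vector Variational Inequalities and a Pareto $(S)_+$ Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Hausdorff locally convex space and let $C$ be a closed convex cone in a Hausdorff topological vector space $\mathcal Z$. We introduce a Pareto form of the $(S)_+$ condition. For a continuous operator of this class from a nonempty weakly compact convex set into $\mathcal L_b(X,\mathcal Z)$, we prove that the vector variational inequality has a strong (Pareto) solution, provided that $X$ is metrizable, or $\mathcal Z$ is metrizable, or $C$ has an interior point. This weakens the hypotheses and strengthens the conclusion of a theorem of Chiang and Yao. If $X$ is a Fréchet space and $\mathcal Z$ is locally convex, demicontinuity suffices. An example shows that strong solutions may fail to exist even when every nonzero positive scalarization is Lipschitz continuous and strongly monotone.

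**Key Words.** Strong vector variational inequalities, $(S)_+$ condition, weak compactness, Michael selection theorem, separable reduction, vector complementarity problems.

## 1. Introduction

Throughout, $X$ is a real Hausdorff locally convex space, $\mathcal Z$ is a real Hausdorff topological vector space, and $C\subset\mathcal Z$ is a closed convex cone. We write $\mathcal L(X,\mathcal Z)$ for the space of continuous linear mappings, and $\mathcal L_b(X,\mathcal Z)$ when it carries the topology of uniform convergence on bounded sets. Put
$$C^+=C\setminus(-C).$$
Then $C^++C\subset C^+$, and $C^+=C\setminus\{0\}$ when $C$ is pointed.

Given $K\subset X$ and $T:K\to\mathcal L(X,\mathcal Z)$, the strong vector variational inequality $\mathrm{SVVI}(T,K,C)$ asks for $\hat x\in K$ with
$$\langle T\hat x,y-\hat x\rangle\notin -C^+,\quad\text{for all }y\in K.$$
The problem goes back to Giannessi (Ref. 1). If $\operatorname{Int}C\ne\emptyset$ and $C\neq\mathcal Z$, replacing $C^+$ by its subset $\operatorname{Int}C$ gives the weak problem $\mathrm{VVI}(T,K,C)$.

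Guo and Yao (Ref. 2) solved the scalar problem on weakly compact convex subsets of reflexive Banach spaces, for demicontinuous operators of Browder's class $(S)_+$ (Ref. 3). Chiang and Yao obtained the following vector result. In it, a set is $\mathcal L$-compact if it is compact in the topology induced on $X$ by $\mathcal L(X,\mathcal Z)$. Their $(S)_+$ condition is recalled in Section 2.

**Theorem 1.1.** (Ref. 4, Theorem 4.1.) Let $\operatorname{Int}C\neq\emptyset$ and $C\ne\mathcal Z$, and let $K$ be nonempty, convex and $\mathcal L$-compact. Suppose that:

(i) $T:K\to\mathcal L_b(X,\mathcal Z)$ is continuous and of class $(S)_+$;

(ii) for each convergent net $\{x_\alpha\}$ in $K$ and each $x\in K$, cofinally many tails of $\{\langle Tx_\alpha,x-x_\alpha\rangle\}$ have a nonempty vectorial superior.

Then $\mathrm{VVI}(T,K,C)$ has a solution.

Chiang later treated multivalued mappings and bifunctions (Refs. 5–6), again for weak solutions. Chen and Hou (Ref. 7) raised the question of the existence of strong solutions. Fang and Huang (Ref. 8; see also Ref. 9) answered it under either a pseudomonotonicity assumption or the assumption that the sets $\{x:\langle Tx,y-x\rangle\in-C^+\}$ are open. The other standard route is to compose $T$ with a strictly positive functional, that is, a continuous linear functional which is positive on $C^+$; see e.g. Ref. 10. The nonnegative cones of $\mathbb R^{\mathbb N}$, of $L^0[0,1]$, and of $\ell_\infty(\Gamma)$ with $\Gamma$ uncountable admit no such functional.

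Our main result, Theorem 4.1, improves Theorem 1.1 as follows.

(a) The solution is strong.

(b) The set $K$ need only be weakly compact. When $X$ embeds in $\mathcal Z$, $\mathcal L$-compactness is the same as compactness, so that Theorem 1.1 then covers only compact sets.

(c) Hypothesis (ii) is dropped. The $(S)_+$ condition is replaced by a Pareto version, which is weaker on $\mathcal L$-compact sets.

(d) The cone may have empty interior if either $X$ or $\mathcal Z$ is metrizable. The space $\mathcal Z$ may even have trivial dual.

Theorem 4.2 treats demicontinuous operators when $X$ is a Fréchet space and $\mathcal Z$ is locally convex. It contains the Guo–Yao theorem, which Theorem 1.1 does not.

When a strictly positive functional exists, in particular for $\mathcal Z=\mathbb R^m$, these results follow from the classical scalar argument; cf. Refs. 2 and 11. The same is true of the removal of (ii) for weak solutions. Without such a functional, the passage from compact to weakly compact sets is the main difficulty. Limits of strong solutions need not be strong solutions (Example 4.1), and even a strongly monotone affine operator on a Hilbert ball may have no strong solution (Example 4.2). The proof rests on three consequences of the Pareto $(S)_+$ condition: the Galerkin solutions accumulate on a compact set, the problem reduces to a separable one when $X$ is metrizable, and each $Tx$ is weakly lower semicontinuous on $K$ for the order.

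Section 2 introduces the condition and proves the first two consequences. Section 3 proves the third and constructs a scalarization that varies with the point. Section 4 contains the existence theorems and the examples. Sections 5 and 6 deal with sets that are not weakly compact and with complementarity problems.

Unqualified topological terms refer to the given topology of $X$, and $A_w$ is the set $A$ with the weak topology. The convex hull of $A$ is $\operatorname{co}(A)$. We let $C^*$ be the set of continuous linear functionals on $\mathcal Z$ that are nonnegative on $C$. Finally, we put
$$I=\{(u,y)\in K\times K:\langle Tu,u-y\rangle\in C^+\},$$
so that $\hat x$ solves $\mathrm{SVVI}(T,K,C)$ exactly when no pair $(\hat x,y)$ lies in $I$.

## 2. Pareto $(S)_+$ Condition

We say that $T:K\to\mathcal L(X,\mathcal Z)$ is of class $(S)_+^P$ if, for every net $\{x_\alpha\}$ in $K$ and every $x\in K$,
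$$x_\alpha\to x\text{ weakly and }\langle Tx_\alpha,x_\alpha-x\rangle\notin C^+\text{ for all }\alpha\ \Longrightarrow\ x_\alpha\to x.$$
This is equivalent to the following property.

(P) For each $x\in K$ and each neighborhood $V$ of $x$, there is a weakly open $U\ni x$ such that $(u,x)\in I$ for all $u\in (K\cap U)\setminus V$.

Indeed, (P) clearly implies the condition. If (P) fails, choosing one offending point in each $U$ gives a net that violates the condition.

The $(S)_+$ condition of Ref. 4 requires $x_\alpha\to x$ whenever $x_\alpha\to x$ in the $\mathcal L$-topology and
$$\operatorname{Limsup}\langle Tx_\alpha,x_\alpha-x\rangle\subset\mathcal Z\setminus\operatorname{Int}C.$$
We need only one property of the set $\operatorname{Limsup}z_\alpha$, immediate from its definition: it lies in the closure of the range of $\{z_\alpha\}$.

**Proposition 2.1.** Let $\operatorname{Int}C\ne\emptyset$ and $C\neq\mathcal Z$. If $K$ is $\mathcal L$-compact and $T$ is of class $(S)_+$, then $K$ is weakly compact and $T$ is of class $(S)_+^P$.

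**Proof.** The rank-one operators show that the $\mathcal L$-topology is finer than the weak topology. The latter is Hausdorff, so the two agree on $K$. A net outside $C^+$ lies in the closed set $\mathcal Z\setminus\operatorname{Int}C$, and hence so does its Limsup. □

**Remark 2.1.** Let $X$ be a Banach space, $K$ weakly compact, $\mathcal Z=\mathbb R$, and $C=[0,\infty)$. Then Browder's sequential $(S)_+$ condition implies (P). The reason is the Eberlein–Šmulian theorem, in the form that each point in the weak closure of a subset of $K$ is the weak limit of a sequence from that subset.

In the rest of this section, $K$ is nonempty, convex and weakly compact, and $T$ is of class $(S)_+^P$. For a nonempty finite set $F\subset K$, let $A_F$ be the closure of
$$\{u\in K:(u,y)\notin I\text{ for all }y\in F\},$$
and let $S=\bigcap_FA_F$. The sets $A_F$ decrease as $F$ increases.

**Lemma 2.1.**

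(i) Let $u_\alpha\in A_{F_\alpha}$, where each point of $K$ belongs to $F_\alpha$ eventually. Then a subnet of $\{u_\alpha\}$ converges to a point of $S$.

(ii) The set $S$ is compact, and every relatively open subset of $K$ containing $S$ contains some $A_F$.

**Proof.** (i) Passing to a subnet, assume that $u_\alpha\to x\in K$ weakly. Let $V$ be a closed neighborhood of $x$, and take $U$ from (P). Eventually, $u_\alpha\in U$ and $x\in F_\alpha$. Since $U$ is open, $u_\alpha$ then lies in the closure of $\{u\in K\cap U:(u,x)\notin I\}$, and hence in $V$. Thus $u_\alpha\to x$. Each closed set $A_F$ contains $u_\alpha$ eventually, so $x\in S$.

(ii) Given a net $\{s_\beta\}$ in $S$, apply (i) to $u_{(\beta,F)}=s_\beta\in A_F$. This proves compactness. If an open set $N\supset S$ contained no $A_F$, then (i), applied to points $u_F\in A_F\setminus N$, would give a point of $S\setminus N$. □

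We shall use twice the following consequence of the Hahn–Banach theorem and the compactness of finite-dimensional spheres.

(N) If $q$ is a continuous seminorm on $X$ and $Y\subset X$ is a finite-dimensional subspace, there is a finite set $\Phi\subset X^*$ such that $|\varphi|\le q$ for all $\varphi\in\Phi$ and $q\le2\max_{\varphi\in\Phi}|\varphi|$ on $Y$.

The next lemma adapts the construction of projections by Amir and Lindenstrauss (Ref. 12). The additional point is that (P) makes the retraction compatible with the order.

**Lemma 2.2.** Let $X$ be metrizable. Assume that, for all $x,y\in K$ and $h\in X$,
$$\langle T(x+t(y-x)),h\rangle\in C\ \text{ for all }t\in(0,1]\ \Longrightarrow\ \langle Tx,h\rangle\in C.\tag{1}$$
Then there is a nonempty, convex, weakly compact set $K_0\subset K$, separable and weakly metrizable, such that every solution of $\mathrm{SVVI}(T,K_0,C)$ solves $\mathrm{SVVI}(T,K,C)$.

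**Proof.** Let $q_1\le q_2\le\cdots$ be seminorms defining the topology of $X$, and put $\Phi_0=\emptyset$. We choose inductively increasing finite sets $F_n\subset K$ and $\Phi_n\subset X^*$ with the following properties.

(a) For each $u\in K$, there is $v\in F_n$ such that $|\varphi(u-v)|<1/n$ for all $\varphi\in\Phi_{n-1}$, and either $q_n(u-v)<1/n$ or $\langle Tu,u-v\rangle\in C$.

(b) For $j\le n$, we have $q_j\le2\max\{|\varphi|:\varphi\in\Phi_n,\ |\varphi|\le q_j\}$ on $\operatorname{span}F_n$.

To obtain (a), apply (P) at each $v\in K$ with $V=\{u:q_n(u-v)<1/n\}$. Shrink $U$ so that the inequalities for $\Phi_{n-1}$ hold on it, and take a finite subcover of $K_w$. Then (b) is obtained from (N).

Let $X_0$ be the closed span of $\bigcup F_n$, and put $K_0=K\cap X_0$ and $\Phi=\bigcup\Phi_n$. By (b) and continuity,
$$q_j\le2\sup\{|\varphi|:\varphi\in\Phi,\ |\varphi|\le q_j\}\quad\text{on }X_0.$$
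Hence the countable set $\Phi$ separates the points of $X_0$. It follows that the weakly compact set $K_0$ is weakly metrizable. It is separable because $X_0$ is separable and metrizable.

For $u\in K$, choose $v_n\in F_n$ as in (a), and let $r(u)\in K_0$ be a weak cluster point of $\{v_n\}$. Then $\varphi(r(u))=\varphi(u)$ for all $\varphi\in\Phi$, and this property determines $r(u)$ in $K_0$. Therefore $r:K\to K_0$ is affine and fixes $K_0$ pointwise. We claim that
$$\langle Tu,u-r(u)\rangle\in C,\quad\text{for all }u\in K.\tag{2}$$
This is trivial for $u\in K_0$. If $u\notin K_0$, then $q_n(u-v_n)<1/n$ for only finitely many $n$, so $\langle Tu,u-v_n\rangle\in C$ eventually. The set $\{h\in X:\langle Tu,h\rangle\in C\}$ is closed and convex, hence weakly closed, and (2) follows.

Now let $x\in K_0$, $y\in K$, and $u=x+t(y-x)$ with $t\in(0,1]$. Then $u-r(u)=t(y-r(y))$. By (2) and (1), $\langle Tx,y-r(y)\rangle\in C$. Consequently, $(x,y)\in I$ implies $(x,r(y))\in I$, which proves the lemma. □

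## 3. Weak Topology and Scalarization

In this section, $K$ is nonempty, convex and weakly compact, and $T:K\to\mathcal L_b(X,\mathcal Z)$ is continuous and of class $(S)_+^P$. The set $B=K-K$ is convex, symmetric and weakly compact, and hence bounded.

The mappings $Tx$ need not be continuous from $K_w$ into $\mathcal Z$. The first two lemmas make up for this.

**Lemma 3.1.** Let $x,y\in K$ and let $O$ be a 0-neighborhood in $\mathcal Z$. Then $\langle Tx,v-y\rangle\in C+O$ for all $v$ in some neighborhood of $y$ in $K_w$.

**Proof.** Since $B$ is bounded and $T$ is continuous at $x$, there is $t\in(0,1]$ such that $(Tx-Tu)(B)\subset O$ for all $u\in x+t(K-x)$. Suppose that $v_\alpha\to y$ in $K_w$ and that $\langle Tx,v_\alpha-y\rangle\notin C+O$ for all $\alpha$. Put
$$u_\alpha=x+t(v_\alpha-x),\qquad u=x+t(y-x).$$
By the choice of $t$, we have $\langle Tu_\alpha,v_\alpha-y\rangle\notin C$, that is, $\langle Tu_\alpha,u_\alpha-u\rangle\notin C$. As $u_\alpha\to u$ weakly, the $(S)_+^P$ condition gives $u_\alpha\to u$. Hence $v_\alpha\to y$, and eventually $\langle Tx,v_\alpha-y\rangle\in O\subset C+O$. This is a contradiction. □

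For locally convex $\mathcal Z$, the next lemma is immediate from the weak closedness of $C$. In general, we use the selection procedure from Whitley's proof of the Eberlein–Šmulian theorem (Ref. 13).

**Lemma 3.2.** The set $G=\{(u,h)\in K\times B:\langle Tu,h\rangle\in C\}$ is closed in $K\times B_w$.

**Proof.** Let $(u_\alpha,h_\alpha)\in G$ converge to $(u,h)$ in $K\times B_w$. For each 0-neighborhood $O$, eventually $(Tu-Tu_\alpha)(B)\subset O$. Thus $h$ lies in the weak closure of
$$H(O)=\{k\in B:\langle Tu,k\rangle\in C+O\}.$$

Fix $O$. Choose balanced 0-neighborhoods $O_n$, $n\ge0$, with $O_0+O_0\subset O$ and $O_{n+1}+O_{n+1}\subset O_n$. Then $O_1+\dots+O_n\subset O_0$ for every $n$. Choose also a continuous seminorm $q$ on $X$ such that $q(k)<1$ implies $\langle Tu,k\rangle\in O_0$.

Using (N), select inductively points $k_n\in H(O_n)$ and increasing finite sets $\Phi_n\subset X^*$, dominated by $q$, such that
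$$q\le2\max_{\varphi\in\Phi_n}|\varphi|\ \text{ on }\operatorname{span}\{k_1-h,\dots,k_n-h\},$$
$$|\varphi(k_{n+1}-h)|<1/n\ \text{ for all }\varphi\in\Phi_n.$$
Let $k_0\in B$ be a weak cluster point of $\{k_n\}$. Every member of $\Phi=\bigcup\Phi_n$ vanishes at $k_0-h$. Moreover, $k_0$ lies in the closed convex hull of $\{k_n\}$. So $k_0-h$ lies in the closed span of the vectors $k_n-h$, on which $q\le2\sup_{\varphi\in\Phi}|\varphi|$. Hence $q(k_0-h)=0$.

It follows that some convex combination $k$ of $k_1,\dots,k_m$ satisfies $q(h-k)<1$. Therefore
$$\langle Tu,h\rangle=\langle Tu,k\rangle+\langle Tu,h-k\rangle\in C+(O_1+\dots+O_m)+O_0\subset C+O.$$
Since $O$ is arbitrary and $C$ is closed, $(u,h)\in G$. □

We now introduce a countability condition on the cone.

(G) There are open 0-neighborhoods $O_1,O_2,\dots$ in $\mathcal Z$ such that, for each $z\in C^+$, we have $(z+C)\cap O_n=\emptyset$ for some $n$.

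**Remark 3.1.** Condition (G) holds in each of the following cases.

(i) $\mathcal Z$ is metrizable. Take a countable base at $0$, and note that the closed set $z+C$ does not contain $0$.

(ii) There is $e\in\operatorname{Int}C$. Take $O_n=e/n-\operatorname{Int}C$. If $z+C$ meets every $O_n$, then $e/n-z\in C$ for all $n$, whence $z\in-C$.

(iii) Some $\xi\in C^*$ is strictly positive. Take $O_n=\{z:|\xi(z)|<1/n\}$.

**Lemma 3.3.** Suppose that (G) holds or that $K_w$ is metrizable. For each compact $Q\subset K$, the set $I_Q=I\cap(Q\times K)$ is a Lindelöf subspace of $Q\times K_w$.

**Proof.** The given and weak topologies agree on $Q$. If $K_w$ is metrizable, then $Q\times K_w$ is compact and metrizable, and all its subspaces are Lindelöf.

Assume (G). By Lemma 3.2, the set
$$R=\{(u,y)\in Q\times K:\langle Tu,u-y\rangle\in C\}$$
is compact in $Q\times K_w$. Put
$$N_n=\{(u,y)\in Q\times K:\langle Tu,y-u\rangle\in C-O_n\}.$$
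For any $z\in\mathcal Z$, we have $-z\in C-O_n$ exactly when $z+C$ meets $O_n$. If $z\in C\cap(-C)$, this happens for every $n$. Hence (G) gives $I_Q=\bigcup_n(R\setminus N_n)$. It suffices to show that each $N_n$ is open, for then $I_Q$ is $\sigma$-compact.

Let $(x,y)\in N_n$. Choose a 0-neighborhood $O$ with
$$\langle Tx,y-x\rangle+O+O+O\subset C-O_n.$$
We have
$$\langle Tu,v-u\rangle=\langle Tx,y-x\rangle+\langle Tx,v-y\rangle+\langle Tx,x-u\rangle+\langle Tu-Tx,v-u\rangle.$$
For $(u,v)$ near $(x,y)$ in $Q\times K_w$, the second term lies in $C+O$ by Lemma 3.1, and the last two lie in $O$. Since $C+(C-O_n)=C-O_n$, we get $(u,v)\in N_n$. □

Let $E$ be the closure of $\{x^*|_B:x^*\in X^*\}$ in the Banach space of continuous functions on $B_w$, with the supremum norm. The members of $E$ are odd and affine, and $(f,h)\mapsto f(h)$ is continuous on $E\times B_w$. For $u\in K$, define the closed convex cone
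$$W(u)=\{f\in E:f(h)\ge0\text{ whenever }(u,h)\in G\}.$$
For $h\in B$, we have
$$\langle Tu,h\rangle\in C\iff f(h)\ge0\ \text{ for all }f\in W(u).\tag{3}$$
The forward implication is the definition. For the converse, separate $h$ from the closed convex cone $\{k\in X:\langle Tu,k\rangle\in C\}$ by a member of $X^*$.

**Lemma 3.4.** The function $(f,u)\mapsto\operatorname{dist}(f,W(u))$ is upper semicontinuous on $E\times K$. In particular, $W$ is lower semicontinuous.

**Proof.** By Lemma 3.2 and the compactness of $B_w$, it suffices to prove that
$$\operatorname{dist}(f,W(u))=\max\{-f(h):(u,h)\in G\}.$$
If $w\in W(u)$ and $(u,h)\in G$, then $-f(h)\le(w-f)(h)\le\|w-f\|$. This gives one inequality.

For the other, let $d=\operatorname{dist}(f,W(u))$. If $d=0$, take $h=0$. If $d>0$, the Hahn–Banach theorem gives $\ell\in E^*$ with $\|\ell\|=1$, $\ell\ge0$ on $W(u)$, and $\ell(f)\le-d$. The evaluations at points of $B$ form a weak\* compact, convex, symmetric set that norms $E$. By the bipolar theorem, this set is the unit ball of $E^*$. Thus $\ell$ is evaluation at some $h\in B$. By (3), $(u,h)\in G$, and $-f(h)\ge d$. □

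**Theorem 3.1.** (Michael, Ref. 14, Theorem 3.2″ and Proposition 1.4.) Let $\Psi$ be a lower semicontinuous mapping from a compact Hausdorff space $Q$ to the nonempty closed convex subsets of a Banach space. Every continuous selection of $\Psi$ on a closed subset of $Q$ extends to a continuous selection on $Q$.

The device of adding up countably many selections, used next, is also taken from Ref. 14.

**Proposition 3.1.** Suppose that (G) holds or that $K_w$ is metrizable. For each compact $Q\subset K$, there is a continuous selection $f:Q\to E$ of $W$ such that
$$f(u)(u-y)>0,\quad\text{for all }(u,y)\in I_Q.$$

**Proof.** If $I_Q=\emptyset$, take $f=0$. Otherwise, let $(x,v)\in I_Q$. Since $\langle Tx,v-x\rangle\notin C$, (3) gives $w\in W(x)$ with $w(x-v)>0$. By Lemma 3.4 and Theorem 3.1, there is a continuous selection $g$ of $W$ on $Q$ with $g(x)=w$. The function $(u,y)\mapsto g(u)(u-y)$ is continuous on $Q\times K_w$, nonnegative on $I_Q$, and positive near $(x,v)$.

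By Lemma 3.3, there are countably many such selections $g_n$ whose sets of positivity cover $I_Q$. Take
$$f=\sum_n2^{-n}g_n\big/\big(1+\max_Q\|g_n\|\big).\qquad\square$$

## 4. Existence Results

**Theorem 4.1.** Let $K\subset X$ be nonempty, convex and weakly compact, and let $T:K\to\mathcal L_b(X,\mathcal Z)$ be continuous and of class $(S)_+^P$. Assume that one of the following holds:

(i) $X$ is metrizable;

(ii) $C$ satisfies (G), as it does when $\mathcal Z$ is metrizable or $\operatorname{Int}C\ne\emptyset$.

Then $\mathrm{SVVI}(T,K,C)$ has a solution.

Proposition 2.1 now yields the following.

**Corollary 4.1.** Under the assumptions of Theorem 1.1, with its hypothesis (ii) omitted, $\mathrm{SVVI}(T,K,C)$ has a solution.

Call $T$ demicontinuous if $u\mapsto\xi(\langle Tu,h\rangle)$ is continuous on $K$ for all $\xi\in C^*$ and $h\in X$.

**Theorem 4.2.** Let $X$ be metrizable and barrelled, for example a Fréchet space. Let $\mathcal Z$ be locally convex, or let $\operatorname{Int}C\neq\emptyset$. If $K\subset X$ is nonempty, convex and weakly compact, and $T:K\to\mathcal L(X,\mathcal Z)$ is demicontinuous and of class $(S)_+^P$, then $\mathrm{SVVI}(T,K,C)$ has a solution.

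By Remark 2.1, this contains the Guo–Yao theorem. Both proofs use the following special case of Ky Fan's minimax inequality.

**Theorem 4.3.** (Fan, Ref. 15.) Let $D$ be the convex hull of a nonempty finite subset of $X$. Let $\phi:D\times D\to\mathbb R$ be continuous, affine in the second variable, and zero on the diagonal. Then some $u\in D$ satisfies $\phi(u,y)\le0$ for all $y\in D$.

**Proof of Theorem 4.1.** Continuity of $T$ implies (1). So in case (i), Lemma 2.2 allows us to assume that $K_w$ is metrizable. Thus Proposition 3.1 is available in both cases.

Suppose that there is no solution. Let $S$ be the compact set of Lemma 2.1, and let $f:S\to E$ be given by Proposition 3.1. Each $x\in S$ has some $y\in K$ with $(x,y)\in I$, and then $f(x)(x-y)>0$. By compactness, there are a nonempty finite set $F_0\subset K$ and $\delta>0$ such that
$$\max_{y\in F_0}f(x)(x-y)>2\delta,\quad\text{for all }x\in S.$$

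The set $S$ is closed in $K_w$, and the two topologies agree on it. Theorem 3.1, with $\Psi\equiv E$, therefore extends $f$ to a continuous mapping $\bar f:K_w\to E$. By Lemma 3.4, the set
$$N=\Big\{u\in K:\operatorname{dist}(\bar f(u),W(u))<\delta,\ \ \max_{y\in F_0}\bar f(u)(u-y)>2\delta\Big\}$$
is open in $K$, and it contains $S$. By Lemma 2.1, there is a finite set $F\supset F_0$ with $A_F\subset N$. Put $D=\operatorname{co}(F)$ and $D_0=D\cap A_F$.

For each $v\in D_0$, choose a point of $W(v)$ at distance less than $\delta$ from $\bar f(v)$. Extend it to a continuous selection $g_v$ of $W$ on $D$. Then $\|g_v-\bar f\|<\delta$ on a neighborhood of $v$ in $D$. These neighborhoods and $D\setminus D_0$ cover $D$. Using the zero selection on $D\setminus D_0$ and a partition of unity, we obtain a continuous selection $g$ of $W$ on $D$ with
$$\|g(u)-\bar f(u)\|<\delta,\quad\text{for all }u\in D_0.$$

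Let $f_D$ be given by Proposition 3.1 for $Q=D$, scaled so that $\|f_D\|\le\delta$ on $D$. Theorem 4.3 gives $u\in D$ such that
$$(g(u)+f_D(u))(u-y)\le0,\quad\text{for all }y\in D.\tag{4}$$
If $(u,y)\in I$ for some $y\in F$, the left side of (4) would be positive. Hence $u\in A_F$, and so $u\in D_0\subset N$. But then some $y\in F_0$ satisfies
$$(g(u)+f_D(u))(u-y)\ge\bar f(u)(u-y)-2\delta>0,$$
which contradicts (4). □

**Proof of Theorem 4.2.** Under either assumption on $\mathcal Z$ and $C$, the separation theorem gives
$$C=\{z:\xi(z)\ge0\text{ for all }\xi\in C^*\}.\tag{5}$$
Thus (1) holds, and by Lemma 2.2 we may assume that $K$ is separable. We may also assume that $I\neq\emptyset$.

For $\xi\in C^*$, put $\phi_\xi(u,y)=\xi(\langle Tu,u-y\rangle)$. If $u_n\to u$ in $K$, the functionals $\xi\circ Tu_n$ converge pointwise, so they are equicontinuous by the Banach–Steinhaus theorem. Since $K$ is bounded and metrizable, it follows that $\phi_\xi$ is continuous on $K\times K$ and that $u\mapsto\sup_{y\in K}|\phi_\xi(u,y)|$ is locally bounded. A partition of unity gives a continuous function $m_\xi$ on $K$ with
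$$m_\xi(u)\ge1+\sup_{y\in K}|\phi_\xi(u,y)|.$$

Every $\phi_\xi$ is nonnegative on $I$. By (5), at each point of $I$ some $\phi_\xi$ is positive. Since $K\times K$ is second countable, countably many $\xi_n$ suffice for this. Hence
$$\phi(u,y)=\sum_n2^{-n}\phi_{\xi_n}(u,y)/m_{\xi_n}(u)$$
is continuous, affine in $y$, zero on the diagonal, and positive on $I$.

For each nonempty finite $F\subset K$, Theorem 4.3 gives $u_F\in\operatorname{co}(F)$ with $\phi(u_F,y)\le0$ for all $y\in F$. Then $u_F\in A_F$. By Lemma 2.1, a subnet converges to some $\hat x\in K$. Consequently $\phi(\hat x,y)\le0$ for all $y\in K$, and no pair $(\hat x,y)$ lies in $I$. □

In the examples, $C$ is the nonnegative cone and $(\cdot\mid\cdot)$ is the inner product.

**Example 4.1.** Let $K=[0,1]$, $\mathcal Z=\mathbb R^2$, and $\langle Tu,h\rangle=(uh,-h)$. Every point is a weak solution, while the strong solutions form the nonclosed set $(0,1]$. For $y>0$, the set $\{x:\langle Tx,y-x\rangle\in-C^+\}$ equals $\{0\}$. Thus the openness assumption of Ref. 8 fails even here.

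**Example 4.2.** Let $\Gamma$ be uncountable, let $X=\ell_2(\Gamma)$ with unit vectors $e_\gamma$, and let $\mathcal Z=\ell_\infty(\Gamma)$. On the ball $K=\{u:\|u\|\le2\}$, define
$$\langle Tu,h\rangle(\gamma)=(u-e_\gamma\mid h).$$
Then $\|Tu-Tv\|=\|u-v\|$ and $\langle Tu-Tv,u-v\rangle=\|u-v\|^2\mathbf 1$. So for each nonzero $\xi\in C^*$, the operator $\xi\circ T$ is Lipschitz continuous and strongly monotone, and hence of Browder's class $(S)_+$.

Nevertheless, there is no strong solution. If $\|u\|=2$, then $\langle Tu,u\rangle\ge2\cdot\mathbf 1$, so $(u,0)\in I$. If $\|u\|<2$, choose $\beta$ outside the countable support of $u$, and $\varepsilon>0$ with $y=u+\varepsilon e_\beta\in K$. Then $\langle Tu,u-y\rangle$ equals $\varepsilon$ at $\beta$ and $0$ elsewhere, so $(u,y)\in I$.

Thus the $(S)_+^P$ condition cannot be replaced by the $(S)_+$ condition for all nonzero positive scalarizations. Also, $X$ embeds isometrically in $\mathcal Z$, so $\mathcal L$-convergence is norm convergence and $T$ is trivially of class $(S)_+$ in the sense of Ref. 4. Hence that condition does not give strong solutions on weakly compact sets either.

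**Example 4.3.** Let $K$ be a closed ball in a Hilbert space $X$, and let $M\subset X$ be compact. For any nonempty family of continuous mappings $c_\gamma:K\to M$, $\gamma\in\Gamma$, put
$$\langle Tu,h\rangle(\gamma)=(u-c_\gamma(u)\mid h).$$
We have
$$\langle Tu,u-x\rangle(\gamma)=\|u-x\|^2+(x-c_\gamma(u)\mid u-x).$$
The last term tends to $0$, uniformly in $\gamma$, as $u\to x$ in $K_w$. So $T$ is of class $(S)_+^P$, and Theorem 4.1 applies with $\mathcal Z=\mathbb R^\Gamma$. For infinite $\Gamma$, the cone has neither an interior point nor a strictly positive functional.

If the family is equicontinuous, we may take $\mathcal Z=\ell_\infty(\Gamma)$ instead. For $X=\ell_2(\Gamma)$ with $\Gamma$ infinite, $K$ is then not $\mathcal L$-compact, so Theorem 1.1 does not apply.

**Remark 4.1.** We do not know whether Theorem 4.1 remains true when both (i) and (ii) fail.

## 5. Non Weakly Compact Case

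The following coercivity condition is of the type used by Blum and Oettli (Ref. 16). In a reflexive Banach space with $K$ closed, one may take $p(x)=\|x\|-\rho$.

**Theorem 5.1.** Let $K\subset X$ be convex, let $T:K\to\mathcal L(X,\mathcal Z)$, and let $p:K\to\mathbb R$ be convex. Put $K_1=\{x\in K:p(x)\le0\}$. Assume that:

(i) $K_1$ and $T|_{K_1}$ satisfy the hypotheses of Theorem 4.1 or Theorem 4.2;

(ii) for each $x\in K$ with $p(x)=0$, there is $v\in K$ with $p(v)<0$ and $\langle Tx,x-v\rangle\in C$.

Then $\mathrm{SVVI}(T,K,C)$ has a solution.

**Proof.** Let $\hat x$ solve $\mathrm{SVVI}(T,K_1,C)$. There is $v\in K$ with $p(v)<0$ and $\langle T\hat x,\hat x-v\rangle\in C$: take $v=\hat x$ if $p(\hat x)<0$, and use (ii) otherwise.

Suppose that $\langle T\hat x,\hat x-y\rangle\in C^+$ for some $y\in K$. For small $t>0$, the point $y_t=(1-t)v+ty$ lies in $K_1$, and
$$\langle T\hat x,\hat x-y_t\rangle\in C+C^+\subset C^+.$$
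This contradicts the choice of $\hat x$. □

## 6. Vector Complementarity Problems

When $K$ is a cone, we obtain a solution of the vector complementarity problem of Ref. 4, Section 6, with $C^+$ in place of $\operatorname{Int}C$.

**Theorem 6.1.** Under the assumptions of Theorem 5.1, let $K$ be a closed convex cone. Then there is $\hat x\in K$ such that
$$\langle T\hat x,\hat x\rangle\notin C^+\quad\text{and}\quad\langle T\hat x,x\rangle\notin-C^+,\quad\text{for all }x\in K.$$

**Proof.** Take a solution $\hat x$ of $\mathrm{SVVI}(T,K,C)$, and test it with $y=0$ and with $y=\hat x+x$. □
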